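# The Number of Measurements Required by the Projected RIP of Large Order in Generalized Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Several analyses of generalized orthogonal matching pursuit (gOMP) use the Restricted Isometry Property (RIP) through one of its consequences: once any $L$ columns of the $m\times n$ sensing matrix are projected out, the other columns preserve the energy of $K$-sparse vectors within a factor $1\pm\delta$. We ask how many measurements this *projected RIP* requires by itself. If $\delta\le 1/3$, $K\ge n^\gamma$ and $M=L/\delta+K/\delta^2\le n^{1-\gamma}$ for a fixed $\gamma>0$, the answer is of order $M\ln n$. If $n/L\to\infty$ more slowly than every power of $K$, $\delta\to0$ more slowly than every power of $L/n$, and $K\ln(en/K)=o(\delta L\ln(n/L))$, the answer is $(1+o(1))L\ln(n/L)/\delta$. In that range Gaussian matrices are optimal, including the leading constant. The lower bounds follow from a localized form of the Garnaev–Gluskin theorem: for large $n/m$, every $m\times n$ matrix has a nonzero null vector in which at most $(n/m)^{C(\epsilon)}$ entries have $\ell_2$ norm at least $\sqrt{(2-\epsilon)\ln(n/m)/m}$ times the $\ell_1$ norm of the rest.**

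***Index Terms*—Compressive sensing, Gelfand width, null space property, orthogonal matching pursuit, restricted isometry property.**

## I. Introduction

The gOMP algorithm [1] recovers a $K$-sparse vector $\mathbf x$ from $\mathbf y=\mathbf{\Phi x}$, where $\mathbf\Phi$ is a real $m\times n$ matrix, by selecting $N$ columns per iteration and projecting them out of the residual. After a set $I$ has been selected, the algorithm works with the matrix $\mathbf A_I=\mathbf P_I^\perp\mathbf\Phi$, where $\mathbf P_I^\perp$ projects onto the orthogonal complement of the columns indexed by $I$. The relevant property of $\mathbf\Phi$ is therefore the following.

*Definition 1:* The *projected RIP constant* $\delta_{K,L}$ of order $K$ and depth $L$ is the smallest $\delta\ge0$ such that

$$(1-\delta)\|\mathbf u\|_2^2\le\|\mathbf A_I\mathbf u\|_2^2\le(1+\delta)\|\mathbf u\|_2^2\tag{1}$$

for every $I$ with $|I|\le L$ and every $K$-sparse $\mathbf u$ that vanishes on $I$. The usual RIP constant is $\delta_K=\delta_{K,0}\le\delta_{K,L}$. We write $m^*=m^*(n,K,L,\delta)$ for the least $m$ for which some $m\times n$ matrix has $\delta_{K,L}\le\delta$.

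Satpathi, Das and Chakraborty [2, Lemma 1] obtain (1) from the RIP of order $K+L$, following [3], [4], and use it to improve the recovery condition of [1]. The constant in this implication was refined in [5], [6]. The same inequality arises in interference cancellation [5] and, for one fixed $I$, in partially sparse recovery [7].

In OMP the depth and the order are comparable, and (1) is then essentially the RIP. In gOMP the depth is about $N$ times the order, and (1) could be much weaker. It directly bounds the smallest singular value of $K+L$ columns from below only by a multiple of $\sqrt{K/(K+L)}$. The volume argument that gives $m\ge cL\ln(n/L)$ for the RIP [8], [9] then loses a factor of order $\ln(L/K)$. For $K=\sqrt L$ and $n$ polynomial in $L$, it gives only $m\ge cL$. It also does not determine the dependence on $\delta$ or the leading constant.

In this letter we determine the order of $m^*$ when $K$ is at least a power of $n$ and $L/\delta+K/\delta^2$ is polynomially smaller than $n$. For fixed $\delta\le1/2$ we determine it when $(n/L)^\gamma\le K\le L$ and $n/L$ is large. In the asymptotic range stated in the abstract we also find the leading constant.

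The main step concerns null spaces. Garnaev and Gluskin [10] (see also [9]) showed that every matrix with $n\ge2m$ has a nonzero null vector with $\|\mathbf x\|_2\ge c\min\{1,\sqrt{\ln(n/m)/m}\}\,\|\mathbf x\|_1$. This locates the energy only on about $m/\ln(n/m)$ coordinates. We show that a power of $n/m$ coordinates suffices, however large $m$ is, and we obtain the best constant.

The proof builds the null vector by a martingale, in the spirit of stochastic localization [11] and of the random walks used in discrepancy theory [12]. The weights in Lemma 2 are a variant of Lewis's change of density [13], and Lemma 3 is Maurey's sampling argument [14].

## II. Notations and a Brief Review of the gOMP Algorithm

### A. Notations

The columns of $\mathbf\Phi$ are $\boldsymbol\phi_i$, the standard basis vectors are $\mathbf e_i$, and the superscript $t$ denotes transposition. The vector $\mathbf x_S$ agrees with $\mathbf x$ on $S$ and is zero elsewhere, and $\overline S$ is the complement of $S$. We put $\mathbf P_I=\mathbf I-\mathbf P_I^\perp$, $a_+=\max\{a,0\}$ and $\ell=\ln(n/L)$. In statements about $\delta_{K,L}$ we assume $K,L\ge1$ and $K+L\le n$.

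The *null space constant* $\rho_K$ is the smallest $\rho\in[0,\infty]$ such that

$$\|\mathbf x_S\|_2\le\rho\,\|\mathbf x_{\overline S}\|_1\qquad\text{whenever }\mathbf{\Phi x}=\mathbf 0\text{ and }|S|\le K.\tag{2}$$

We set $\rho_K=\infty$ if no finite $\rho$ works.

### B. A Brief Review of the gOMP Algorithm

Starting from $\Lambda=\emptyset$, gOMP computes $\mathbf r=\mathbf P_\Lambda^\perp\mathbf y$ and adds to $\Lambda$ the indices of the $N$ largest entries of $|\mathbf\Phi^t\mathbf r|$. It stops after $K$ iterations or when $\mathbf r=\mathbf 0$, and returns the least squares solution on $\Lambda$.

It was shown in [6] that $\delta_{NK+1}<\sqrt{N/(K+N)}$ guarantees a correct index in every iteration. For this purpose the constant cannot be increased [15]. The argument needs only the projected RIP, namely

$$\delta:=\delta_{K+N,\;N(K-1)}<\sqrt{N/(K+N)}.\tag{3}$$

To see this, let $T$ be the support of $\mathbf x$ and suppose that $\mathbf u=\mathbf x_{T\setminus\Lambda}\ne\mathbf0$. Put $\lambda=\|\mathbf A_\Lambda\mathbf u\|_2^2/\|\mathbf u\|_2^2>0$. The correlations are the entries of $\mathbf A_\Lambda^t\mathbf A_\Lambda\mathbf u$, and one of those on $T\setminus\Lambda$ has magnitude at least $\lambda\|\mathbf u\|_2/\sqrt K$.

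Suppose that the selected set $W$ misses $T\setminus\Lambda$. Then all $N$ correlations on $W$ are at least this large, so $W$ is disjoint from $\Lambda$. The Gram matrix of $\mathbf A_\Lambda$ on $(T\setminus\Lambda)\cup W$ is within $\delta$ of the identity in operator norm. Applying the difference to $\mathbf u$ gives

$$\delta^2\ge(1-\lambda)^2+N\lambda^2/K\ge N/(K+N),$$

which contradicts (3). Thus $T\subset\Lambda$ at termination. Since (3) also makes any $NK$ columns independent, the output is $\mathbf x$.

## III. Proposed Bounds

### A. A Lower Bound on the Null Space Constant

We start from a flat null vector and plant large entries one at a time. Each is compensated by a multiplicative change of the flat part. A change that reverses the sign of an entry increases the $\ell_1$ norm, and the first lemma limits this loss by spreading the step size over many scales.

*Lemma 1:* Let $p\ge1$ be an integer. Let $h$ be a symmetric random variable with $\Pr(|h|=2^{-r})$ proportional to $4^r$ for $r=1,\dots,p$, and put $v=\mathbb Eh^2\in[4^{-p},1/4]$. Then, for all real $\xi$ and $0\le\alpha\le1/2$,

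$$\mathbb E|1+h\xi|^{1+\alpha}\le1+v\xi^2\left(\frac{\alpha(1+\alpha)}2+\frac{30}p\right).$$

*Proof:* See Appendix A. □

The second lemma spreads the compensation evenly over the flat part.

*Lemma 2:* Let $\mathbf\Psi$ have $d$ rows, and let $B$ be a nonempty set of indices of nonzero columns $\boldsymbol\psi_i$. Let $b_i\neq0$ for $i\in B$, and put $\sigma=\sum_{i\in B}|b_i|$. There is a random pair $(J,\mathbf z)$, taking finitely many values, such that $J\in B$, $\mathbf z$ is supported on $B$, $\mathbf{\Psi z}=\boldsymbol\psi_J$, and

$$\mathbb Ez_i^2\le\frac{d\,b_i^2}{\sigma^2}\quad(i\in B),\qquad\mathbb Ez_J\le\frac d{\sigma^2}\sum_{i\in B}b_i^2.$$

*Proof:* See Appendix B. □

*Theorem 1:* For every $\epsilon\in(0,1)$ there is $C=C(\epsilon)$ such that, if

$$C\le g\le\min\left\{\ln\frac nm,\ \frac{\ln K}C\right\},\tag{4}$$

then every $m\times n$ matrix satisfies $\rho_K^2\ge(1-\epsilon)\,2g/m$.

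*Proof:* If $K>m$, then $m+1$ dependent columns give $\rho_K=\infty$. We therefore assume $K\le m$ and $\rho_K<\infty$.

Fix $\kappa\in(0,1/10)$, to be chosen in terms of $\epsilon$. We take $C\ge100/\kappa$ large enough, in terms of $\kappa$, for the estimates below. Put

$$d=m+1,\qquad\tau=2(1-2\kappa)g,\qquad p=\lceil60g/\kappa\rceil.$$

Let $h_0,h_1,\dots$ be independent copies of the variable in Lemma 1, and let $k_*=\lfloor\tau/v\rfloor$. Then

$$\tau-1\le k_*v\le\tau,\qquad\frac{30\tau}p\le\kappa,\qquad k_*\le2g\,4^p\le e^{Cg}\le K\le m.\tag{5}$$

*Step 1: The process.* An extreme point of $\ker\mathbf\Phi\cap[-1,1]^n$ has at least $n-m$ entries equal to $\pm1$. Rescaling it gives a null vector $\mathbf b^0$ with $\|\mathbf b^0\|_1=1$ and $\|\mathbf b^0\|_\infty\le1/(n-m)$. Put $\mathbf u^0=\mathbf0$.

At step $k=0,\dots,k_*-1$, let $B_k$ consist of the indices $i$ with $0<|b_i^k|\le\kappa/d$ that were not chosen as an earlier $J_j$. Put

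$$\sigma_k=\sum_{i\in B_k}|b_i^k|,\qquad s_k=\frac{\min\{\sigma_k,1\}}{\sqrt d}\;\mathbb 1\Big\{\sum_{j<k}h_j^2\le(1+\kappa)\tau\Big\}.$$

If $s_k=0$, nothing changes. Otherwise, append the row $\operatorname{sign}(\mathbf b^k)^t$ to $\mathbf\Phi$. Apply Lemma 2 to this matrix, the set $B_k$ and the numbers $b_i^k$. Draw $(J_k,\mathbf z^k)$ accordingly, independently of $h_k$, and set

$$\mathbf b^{k+1}=\mathbf b^k+h_ks_k\mathbf z^k,\qquad\mathbf u^{k+1}=\mathbf u^k-h_ks_k\mathbf e_{J_k}.$$

Both sequences are martingales on a finite probability space. Since $\mathbf{\Phi z}^k=\boldsymbol\phi_{J_k}$, the vector $\mathbf x^k=\mathbf u^k+\mathbf b^k$ remains in $\ker\mathbf\Phi$.

We write $\mathbf u,\mathbf b,\mathbf x$ for the final vectors. The indices $J_k$ are distinct, so $\mathbf u$ is $K$-sparse and, for every outcome,

$$\|\mathbf u\|_2^2=\sum_kh_k^2s_k^2\le\frac{(1+\kappa)\tau+1}d.\tag{6}$$

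*Step 2: Moments of the flat part.* For $i\in B_k$ we have $b_i^{k+1}=b_i^k(1+h_k\xi_i)$ with $\xi_i=s_kz_i^k/b_i^k$. By Lemma 2, the conditional mean of $\xi_i^2$ given the past is at most $ds_k^2/\sigma_k^2\le1$. The other entries do not move. Lemma 1 and (5) therefore give, for $k\le k_*$ and $0\le\alpha\le1/2$,

$$\mathbb E\sum_i|b_i^k|^{1+\alpha}\le(n-m)^{-\alpha}\exp\left(\frac{\tau\alpha(1+\alpha)}2+\kappa\right).\tag{7}$$

For $\alpha=0$ this reads

$$\mathbb E\|\mathbf b\|_1\le e^\kappa.\tag{8}$$

Let $F_k$ be the sum of those $|b_i^k|$ that exceed $\kappa/d$. We use (7) with $\alpha=\kappa$, together with $d/(n-m)\le4e^{-g}$ and $\tau(1+\kappa)/2\le(1-\kappa)g$. This gives

$$\mathbb EF_k\le\Big(\frac d\kappa\Big)^{\kappa}\,\mathbb E\sum_i|b_i^k|^{1+\kappa}\le\Big(\frac{4e}\kappa\Big)^\kappa e^{-\kappa^2g}\le\kappa.\tag{9}$$

*Step 3: The steps stay near their full size.* The appended row ensures that

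$$\|\mathbf b^{k+1}\|_1\ge\langle\operatorname{sign}(\mathbf b^k),\mathbf b^{k+1}\rangle=\|\mathbf b^k\|_1+h_ks_k\operatorname{sign}(b^k_{J_k}).$$

Hence $\|\mathbf b^k\|_1\ge1+D_k$, where $D_k$ is a martingale with

$$\mathbb ED_k^2\le\tau/d\le2ge^{-Cg}\le\kappa^2.$$

The previously chosen indices that are not counted in $F_k$ carry mass at most $k_*\kappa/d\le\kappa$. Thus $\sigma_k\ge1+D_k-F_k-\kappa$, and (9) gives $\mathbb E(1-\sigma_k)_+\le3\kappa$.

The sum $\sum_{j<k_*}h_j^2$ has mean and variance at most $\tau$. By Chebyshev's inequality, it exceeds $(1+\kappa)\tau$ with probability at most $1/(\kappa^2\tau)\le\kappa$. Since $\min\{\sigma,1\}^2\ge1-2(1-\sigma)_+$, we obtain

$$\mathbb Es_k^2\ge(1-7\kappa)/d.\tag{10}$$

*Step 4: The planted entries survive.* Martingale increments at different steps are orthogonal, so

$$\mathbb E\langle\mathbf x,\mathbf u\rangle=v\sum_{k<k_*}\mathbb E\big[s_k^2(1-z^k_{J_k})\big],$$

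where a step with $s_k=0$ contributes zero. By Lemma 2 and the definition of $B_k$, the conditional mean of $s_k^2z^k_{J_k}$ is at most

$$\frac{\min\{\sigma_k,1\}^2}{\sigma_k^2}\sum_{i\in B_k}(b_i^k)^2\le\frac{\min\{\sigma_k,1\}^2}{\sigma_k}\cdot\frac\kappa d\le\frac\kappa d.$$

With (5) and (10), this yields

$$\mathbb E\langle\mathbf x,\mathbf u\rangle\ge(\tau-1)(1-8\kappa)/d.\tag{11}$$

Now let $S$ be the support of $\mathbf u$. Since $\mathbf x_{\overline S}=\mathbf b_{\overline S}$, (2) gives $\langle\mathbf x,\mathbf u\rangle\le\rho_K\|\mathbf u\|_2\|\mathbf b\|_1$ for every outcome. Taking expectations and using (6), (8) and (11),

$$\rho_K^2\ge\frac{(\tau-1)^2(1-8\kappa)^2e^{-2\kappa}}{(m+1)\big((1+\kappa)\tau+1\big)}.$$

For small $\kappa$ and large $C$, the right side is at least $(1-\epsilon)2g/m$. □

### B. Necessary Number of Measurements

*Lemma 3:* If $\delta_{K,L}\le\delta<1$, then $\rho_K^2\le\dfrac{2\delta}{(1-\delta)L}$.

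*Proof:* Take $\mathbf x$ and $S$ as in (2), with $\mathbf u=\mathbf x_S\ne\mathbf0$. Put $\mathbf b=-\mathbf x_{\overline S}$, so that $\mathbf{\Phi b}=\mathbf{\Phi u}\ne\mathbf0$.

Let $\mathbf w$ be the average of $L$ independent vectors, each equal to $\|\mathbf b\|_1\operatorname{sign}(b_i)\mathbf e_i$ with probability $|b_i|/\|\mathbf b\|_1$. Then $\mathbb E\mathbf w=\mathbf b$, and the support of $\mathbf w$ is disjoint from $S$ and has size at most $L$.

Write $U=\|\mathbf u\|_2^2$ and $V=\|\mathbf b\|_1^2/L$. Apply (1) with $I=\operatorname{supp}(\mathbf w)$ and with $I=\emptyset$. For every real $\lambda$,

$$(1-\delta)U\le\mathbb E\|\mathbf{\Phi u}-\lambda\mathbf{\Phi w}\|_2^2\le(1+\delta)\big((1-\lambda)^2U+\lambda^2V\big).$$

The choice $\lambda=U/(U+V)$ gives $(1-\delta)U\le2\delta V$. □

*Theorem 2:* For every $\epsilon\in(0,1)$ there is $C=C(\epsilon)$ such that the following hold for every $m\times n$ matrix and every $g$ satisfying (4).

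(a) If $\delta_{K,L}\le\delta$ with $0<\delta<1$, then

$$m\ge(1-\epsilon)\,\frac{1-\delta}\delta\,Lg.$$

(b) If $\delta_K\le\delta$ with $0<\delta\le1/3$, then $m\ge Kg/(27\delta^2)$.

*Proof:* Part (a) follows from Theorem 1 and Lemma 3.

For (b) we use the standard block decomposition [8]. Let $k=\lfloor K/2\rfloor$. Split a null vector $\mathbf x$ into blocks $S,S_1,S_2,\dots$ of $k$ entries in decreasing order of magnitude. Then

$$(1-\delta)\|\mathbf x_S\|_2^2\le-\sum_j\langle\mathbf{\Phi x}_S,\mathbf{\Phi x}_{S_j}\rangle\le\delta\|\mathbf x_S\|_2\sum_j\|\mathbf x_{S_j}\|_2,$$

and

$$\sum_j\|\mathbf x_{S_j}\|_2\le\frac{\|\mathbf x\|_1}{\sqrt k}\le\|\mathbf x_S\|_2+\frac{\|\mathbf x_{\overline S}\|_1}{\sqrt k}.$$

It follows that $\rho_k\le3\delta/\sqrt k$. After enlarging $C$, Theorem 1 applies to $k$ with $\epsilon=1/2$ and gives $\rho_k^2\ge g/m$. Since $k\ge K/3$, part (b) follows. □

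### C. Sufficient Number of Measurements

The next bound follows from standard Gaussian estimates. We keep track of the constant in order to compare it with Theorem 2, and we use two published facts.

*Lemma 4:*

(a) [8, Theorem 9.2] There is an absolute constant $C_0$ such that an $m\times n$ matrix with independent $\mathcal N(0,1/m)$ entries has $\delta_K\le\delta<1$ with probability at least $3/4$ whenever $m\ge C_0\delta^{-2}K\ln(en/K)$.

(b) [16, Lemma 2.2] Let $\mathbf P$ project onto a uniformly random $L$-dimensional subspace of $\mathbb R^m$, and let $\mathbf y$ be a fixed unit vector. For $L/m<\theta<1$,

$$\Pr\big(\|\mathbf{Py}\|_2^2\ge\theta\big)\le\Big(\frac{\theta m}L\Big)^{L/2}\Big(\frac{1-\theta}{1-L/m}\Big)^{(m-L)/2}\le\Big(\frac{e\theta m}L\Big)^{L/2}(1-\theta)^{(m-L)/2}.$$

*Theorem 3:* For every $\epsilon\in(0,1)$ there is $C=C(\epsilon)$ such that the following holds. If $0<\delta\le1/2$, $n\ge CL$ and

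$$m\ge(1+\epsilon)\frac{L\ell}{\operatorname{artanh}\delta}+\frac{CK\ln(en/K)}{\delta^2},$$

then a suitably scaled Gaussian matrix has $\delta_{K,L}\le\delta$ with probability at least $1/2$.

*Proof:* Put $a=\operatorname{artanh}\delta$, $\eta=\epsilon/40$ and $\delta'=\tanh(\eta a)\ge\eta\delta$. Let $\mathbf\Phi$ have independent $\mathcal N(0,1/m)$ entries. For large $C$, Lemma 4(a) gives $\delta_K\le\delta'$ with probability at least $3/4$.

Put $\theta_0=1-e^{-2(1-\eta)a}$ and $\theta=(1-\eta)^2\theta_0$. Since $1-\theta_0\ge1/3$, we have $a/2\le\theta\le2a$ and

$$-\ln(1-\theta)\ge-\ln(1-\theta_0)-6\eta\theta_0\ge2(1-7\eta)a.$$

Fix disjoint sets $S$ and $I$ with $|S|=K$ and $|I|=L$, and condition on the columns in $S$. The unit sphere of their span has an $\eta$-net of at most $(3/\eta)^K$ points. If $\|\mathbf P_I\mathbf y\|_2^2\le\theta$ on the net, then $\|\mathbf P_I\mathbf y\|_2^2\le\theta_0$ on the whole sphere.

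The ratio $am/L\ge\ln C$ is large. Hence $\theta>L/m$, $L\le\eta m$ and $(L/2)\ln(e\theta m/L)\le\eta am$. By Lemma 4(b), each net point fails with probability at most $e^{-(1-9\eta)am}$. Over all $I$, $S$ and net points, the failure probability is at most

$$\exp\Big(L(\ell+1)+K\ln\frac{3en}{\eta K}-(1-9\eta)am\Big).$$

For large $C$ this is at most $1/4$, because $am\ge(1+\epsilon)L\ell+CK\ln(en/K)$ and $(1-9\eta)(1+\epsilon)\ge1+\epsilon/2$. Smaller sets $I$ and $S$ are covered by enlarging them.

When both events hold, every ratio $\|\mathbf A_I\mathbf u\|_2^2/\|\mathbf u\|_2^2$ in (1) lies between $(1-\theta_0)(1-\delta')$ and $1+\delta'$. The quotient of these two endpoints is

$$e^{-2(1-\eta)a}\,e^{-2\eta a}=\frac{1-\delta}{1+\delta}.$$

Multiplying $\mathbf\Phi$ by $\sqrt{(1+\delta)/(1+\delta')}$ completes the proof. □

### D. The Resulting Rates

*Corollary 1:* Fix $\gamma\in(0,1)$.

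(a) If $0<\delta\le1/3$, $K\ge n^\gamma$, $M=L/\delta+K/\delta^2\le n^{1-\gamma}$ and $n$ is large enough in terms of $\gamma$, then

$$m^*=\Theta\left(\Big(\frac L\delta+\frac K{\delta^2}\Big)\ln n\right),$$

with constants depending only on $\gamma$.

(b) If $\delta\in(0,1/2]$ is fixed, $(n/L)^\gamma\le K\le L$ and $n/L$ is large enough, then $m^*=\Theta(L\ln(n/L))$. Here the constants and the required size of $n/L$ depend only on $\gamma$ and $\delta$.

*Proof:* Theorem 3 gives both upper bounds. For the lower bound in (a), we may assume $m^*\le M\ln n$. Then $\ln(n/m^*)\ge\gamma\ln n-\ln\ln n$, so both parts of Theorem 2 apply with $g=c(\gamma)\ln n$. For (b), we may assume $m^*\le L\ell$, and Theorem 2(a) applies with $g=c(\gamma)\ell$. □

*Corollary 2:* Let $n,K,L$ and $\delta\in(0,1/2]$ vary so that

$$\ell\to\infty,\qquad\ell=o(\ln K),\qquad\ln(1/\delta)=o(\ell),\qquad K\ln(en/K)=o(\delta L\ell).$$

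Then

$$(1-o(1))\frac{1-\delta}\delta\le\frac{m^*}{L\ln(n/L)}\le\frac{1+o(1)}{\operatorname{artanh}\delta}.\tag{12}$$

If in addition $\delta\to0$, however slowly, then $m^*=(1+o(1))\,L\ln(n/L)/\delta$.

*Proof:* The upper bound is Theorem 3. For the lower bound we may assume $m^*\le L\ell/\delta$, so that

$$\ln(n/m^*)\ge\ell-\ln\ell-\ln(1/\delta)=(1-o(1))\ell.$$

For each fixed $\epsilon$, condition (4) eventually holds with $g=(1-\epsilon)\ell$, and Theorem 2(a) applies. □

The hypotheses hold, for example, with $K=\lfloor\sqrt L\rfloor$ and $n=\lfloor L\ln L\rfloor$, and with $\delta$ either fixed or equal to $1/\ln\ln L$.

When $\delta\to0$ in this range, Lemma 3 shows that the matrices of Theorem 3 with the fewest rows satisfy $\rho_K^2\le(2+o(1))\ln(n/m)/m$. The constant 2 in Theorem 1 is therefore best possible.

Finally, we compare the two gOMP conditions of Section II-B. Suppose that $8N\le K$ and $n^\gamma\le K\le n^{(1-\gamma)/2}$, with $n$ large. By Theorem 2(b) and Lemma 4(a), the least number of rows compatible with $\delta_{NK+1}<\sqrt{N/(K+N)}$ is $\Theta(K^2\ln n)$. By Corollary 1(a), the least number compatible with (3) is

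$$\Theta\left(\Big(K^{3/2}N^{1/2}+\frac{K^2}N\Big)\ln n\right).$$

Stating the guarantee through the projected RIP thus saves exactly a factor of order $\min\{N,\sqrt{K/N}\}$. This compares two conditions that ensure a correct index in every iteration. Recovery without that requirement can use fewer measurements [17], [18].

## IV. Conclusions

We have determined the order of the number of measurements needed for the projected RIP in the large-order ranges of Corollary 1. We have also found the leading constant in the range of Corollary 2 as $\delta\to0$. For fixed $\delta$ in these ranges, the projected RIP costs as much as the RIP of order $K+L$, up to a constant factor, even when $K$ is far smaller than $L$.

Two limitations should be noted. For fixed $\delta$, the two sides of (12) differ by a factor of up to $1/(1-\delta)$. Also, when $K$ is smaller than every power of $n/m$, Theorem 2 gives only $\ln K$ in place of $\ln(n/m)$, and we make no claim of sharpness there.

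## Appendix A

## Proof of Lemma 1

Put $f(\zeta)=\frac12\big(|1+\zeta|^{1+\alpha}+|1-\zeta|^{1+\alpha}\big)$.

For $|\zeta|\le1/2$ we use the binomial series. Its coefficients of degree at least two are at most $3/8$ in magnitude, so

$$f(\zeta)\le1+\tfrac12\alpha(1+\alpha)\zeta^2+\zeta^4.$$

For $|\zeta|>1/2$ we have $f(\zeta)\le(3|\zeta|)^{3/2}\le6|\zeta|^{3/2}$.

In both cases,

$$f(\zeta)\le1+\zeta^2\big(\tfrac12\alpha(1+\alpha)+\omega(|\zeta|)\big),$$

where $\omega(y)=y^2$ for $y\le1/2$ and $\omega(y)=6y^{-1/2}$ for $y>1/2$. Along any geometric progression of ratio 2, the values of $\omega$ sum to at most

$$\frac13+\frac{6\sqrt2}{1-2^{-1/2}}<30.$$

Each of the $p$ values of $|h|$ contributes exactly $v/p$ to $\mathbb Eh^2$. Therefore

$$\mathbb E\big[h^2\xi^2\omega(|h\xi|)\big]=\frac{v\xi^2}p\sum_{r=1}^p\omega(2^{-r}|\xi|)\le\frac{30v\xi^2}p.$$

By symmetry of $h$, $\mathbb E|1+h\xi|^{1+\alpha}=\mathbb Ef(h\xi)$, and the lemma follows. □

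## Appendix B

## Proof of Lemma 2

We work in the span of the $\boldsymbol\psi_i$, $i\in B$, which has some dimension $r\le d$. For positive weights $q_i$, $i\in B$, put

$$\mathbf Q=\sum_iq_i\boldsymbol\psi_i\boldsymbol\psi_i^t,\qquad H(\mathbf q)=\ln\det\mathbf Q+\sum_i\frac{b_i^2}{q_i}.$$

Every $\boldsymbol\psi_i$ belongs to a basis chosen from these columns. The Cauchy–Binet formula therefore gives $\det\mathbf Q\ge c\,q_{\max}q_{\min}^{r-1}$ for some $c>0$ independent of $\mathbf q$. Hence $H\to\infty$ if $q_{\min}\to0$ or $q_{\max}\to\infty$, and $H$ attains its minimum. At the minimum,

$$\boldsymbol\psi_i^t\mathbf Q^{-1}\boldsymbol\psi_i=b_i^2/q_i^2\qquad(i\in B).$$

Multiplying by $q_i$ and summing gives $\sum_ib_i^2/q_i=r$. By the Cauchy–Schwarz inequality, $\bar q:=\sum_iq_i\ge\sigma^2/d$.

Choose $J$ with $\Pr(J=j)=q_j/\bar q$, and put $z_i=q_i\boldsymbol\psi_i^t\mathbf Q^{-1}\boldsymbol\psi_J$ for $i\in B$. Then $\mathbf{\Psi z}=\boldsymbol\psi_J$, and

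$$\mathbb Ez_i^2=\frac{q_i^2}{\bar q}\,\boldsymbol\psi_i^t\mathbf Q^{-1}\boldsymbol\psi_i=\frac{b_i^2}{\bar q},\qquad\mathbb Ez_J=\sum_j\frac{q_j^2}{\bar q}\,\boldsymbol\psi_j^t\mathbf Q^{-1}\boldsymbol\psi_j=\frac1{\bar q}\sum_jb_j^2.$$

Both claims follow from $\bar q\ge\sigma^2/d$. □

## References

[1] J. Wang, S. Kwon, and B. Shim, "Generalized orthogonal matching pursuit," *IEEE Trans. Signal Process.*, vol. 60, no. 12, pp. 6202–6216, 2012.

[2] S. Satpathi, R. L. Das, and M. Chakraborty, "Improving the bound on the RIP constant in generalized orthogonal matching pursuit," *IEEE Signal Process. Lett.*, vol. 20, no. 11, pp. 1074–1077, 2013.

[3] M. A. Davenport and M. B. Wakin, "Analysis of orthogonal matching pursuit using the restricted isometry property," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, pp. 4395–4401, 2010.

[4] W. Dai and O. Milenkovic, "Subspace pursuit for compressive sensing signal reconstruction," *IEEE Trans. Inf. Theory*, vol. 55, no. 5, pp. 2230–2249, 2009.

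[5] L.-H. Chang and J.-Y. Wu, "An improved RIP-based performance guarantee for sparse signal recovery via orthogonal matching pursuit," arXiv:1401.0578, 2014.

[6] J. Wen, Z. Zhou, D. Li, and X. Tang, "A novel sufficient condition for generalized orthogonal matching pursuit," arXiv:1603.01507, 2016.

[7] A. S. Bandeira, K. Scheinberg, and L. N. Vicente, "On partial sparse recovery," arXiv:1304.2809, 2013.

[8] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. New York: Birkhäuser, 2013.

[9] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, vol. 26, no. 6, pp. 629–640, 2010.

[10] A. Yu. Garnaev and E. D. Gluskin, "On widths of the Euclidean ball," *Soviet Math. Dokl.*, vol. 30, pp. 200–204, 1984.

[11] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, pp. 532–569, 2013.

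[12] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, vol. 44, no. 5, pp. 1573–1582, 2015.

[13] D. R. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Math.*, vol. 63, pp. 207–212, 1978.

[14] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[15] W. Chen and H. Ge, "A sharp bound on RIC in generalized orthogonal matching pursuit," arXiv:1604.03306, 2016.

[16] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Struct. Algorithms*, vol. 22, no. 1, pp. 60–65, 2003.

[17] Z. Xu, "The performance of orthogonal multi-matching pursuit under RIP," arXiv:1210.5323, 2012.

[18] J. Wang, S. Kwon, P. Li, and B. Shim, "Recovery of sparse signals via generalized orthogonal matching pursuit: A new analysis," arXiv:1304.0941, 2013.
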